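# The Fixed Point of VaR-Q-learning: A Reaction–Diffusion Limit and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** VaR-Q-learning optimizes the Value-at-Risk (VaR) of a Markov decision process (MDP) using a soft-quantile loss with a small parameter $\kappa$. The algorithm is known to converge. We determine how its limit behaves over long horizons $T$, for undiscounted, communicating, aperiodic MDPs and a fine grid of risk levels. The limit is governed by a nonlocal reaction–diffusion equation. Outside a degenerate case, it matches the optimal VaR up to $o(\sqrt T)$ if and only if $\kappa=o(T^{-3/2})$. Over longer horizons, the values of different risk levels stay within $O(\kappa^{-1/3})$ of each other. If the gain-optimal policies differ in variance, these values overestimate the optimum by $(c+o(1))\kappa^{1/3}$ per step, with $c>0$. The executed policy can then become maximally risk-seeking. In a four-state example where doing nothing is free, it loses $0.97$ per step at every risk level.

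## 1 Introduction

Risk-averse reinforcement learning often seeks a return that can be guaranteed with probability $1-\alpha$. The largest such return is the VaR at level $\alpha$. Policies that maximize it depend on the history, but dynamic programming can compute them once the risk level is added to the state (Li et al., 2022; Hau et al., 2023).

Hau et al. (2024) made this approach model-free through a recursion that redraws the risk level uniformly at every step. They prove two guarantees. With the ordinary quantile loss, a discretization of the recursion gives a lower bound on the optimal VaR, and the associated policy attains that bound. With a strongly convex *soft-quantile loss*, their VaR-Q-learning algorithm converges to a unique fixed point. These guarantees concern different operators. It is therefore natural to ask: *what does the fixed point compute, and up to which horizon is it a VaR?*

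The soft-quantile loss rounds off the quantile loss on $[-\kappa,\kappa]$, so one might expect an error of order $\kappa$ per step. However, it also adds curvature of order $\kappa$ outside that interval. This term, which makes the fixed point unique, lets distant outcomes attract each other. We show that it dominates the error, and obtain three results.

1. **A scaling limit.** When $\kappa T^{3/2}$ converges, the rescaled fixed point solves a reaction–diffusion equation. Consequently, the critical horizon is of order exactly $\kappa^{-2/3}$.
2. **A cube-root law.** Beyond that horizon, the spread of the values stops growing. All risk levels drift above the optimal gain at rate $(c+o(1))\kappa^{1/3}$, and we characterize when $c>0$. When $c=0$, we identify a universal limiting shape.
3. **A reversal of the risk attitude.** In repeated choices among lotteries with $c>0$, the executed policy almost always selects the lottery with the largest prize, however poor its odds.

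Section 2 describes the model. Section 3 derives the limit equation, and Section 4 treats longer horizons and the executed policy. Section 5 discusses related work. All proofs are in the appendices.

## 2 Preliminaries and Formal Model

We first recall the algorithm's fixed point and then define the quantities that determine its behavior. Appendix A contains the proof for this section.

**Notation.** Random variables carry a tilde, and $\tilde u$ is an independent uniform variable on $(0,1)$. We write $W_1$ for the 1-Wasserstein distance and $K$ for constants that may change between lines. For a distribution function (CDF) $F$ with mean $m$, let $\bar F:=1-F$ and
$$P_F(x):=\int_{-\infty}^xF,\qquad C_F(x):=\int_x^\infty\bar F,\qquad N[F]:=\bar FP_F-FC_F .$$
Thus $P_F$ and $C_F$ are the expected payoffs of a put and a call with strike $x$. They satisfy $P_F-C_F=x-m$ and $N[F]=-\partial_x(P_FC_F)$.

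**MDPs with a VaR objective.** Fix a finite MDP $(\mathcal S,\mathcal A,r,p)$ with rewards in $[\underline R,\bar R]$, initial state $s_0$, and no discounting. For $\alpha\in(0,1)$, let $\operatorname{VaR}_\alpha[\tilde x]:=\max\{x\mid\mathbb P[\tilde x<x]\le\alpha\}$. Let $v_t^\star(s,\alpha)$ be the largest VaR of the $t$-step return over history-dependent policies. By Hau et al. (2024, Thm. 3.2),
$$v^\star_{t+1}(s,\alpha)=\max_a\operatorname{VaR}_\alpha\big[r(s,a)+v^\star_t(\tilde s',\tilde u)\big],\qquad\tilde s'\sim p(s,a,\cdot).$$

**Soft quantiles.** For $\kappa\in(0,1]$, the soft-quantile loss has derivative $\alpha\psi(y)-(1-\alpha)\psi(-y)$, where
$$\psi(y):=\begin{cases}0&y\le0,\\ y/\kappa&0\le y\le\kappa,\\ 1+\kappa(y-\kappa)&y\ge\kappa.\end{cases}$$
It elicits the *soft quantile* $\hat{\mathfrak q}^\kappa_\alpha[\tilde x]$, the unique root of
$$x\mapsto\alpha\,\mathbb E\psi(\tilde x-x)-(1-\alpha)\,\mathbb E\psi(x-\tilde x).\tag{1}$$

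**The fixed point.** Under standard sampling and step-size conditions, VaR-Q-learning with $J$ risk levels converges almost surely (Hau et al., 2024, Thm. 4.8). Its limit satisfies $q_0^{\kappa,J}=0$, $q_t^{\kappa,J}(s,0,a)=t\underline R$, and, for $1\le j<J$,
$$q^{\kappa,J}_{t+1}(s,j,a)=\hat{\mathfrak q}^\kappa_{j/J}\Big[r(s,a)+\max_{a'}q_t^{\kappa,J}(\tilde s',\lfloor J\tilde u\rfloor,a')\Big].$$
To separate the effect of the loss from that of the grid, define $q_0^\kappa:=0$ and
$$q^\kappa_{t+1}(s,\alpha,a):=\hat{\mathfrak q}^\kappa_\alpha\big[r(s,a)+v_t^\kappa(\tilde s',\tilde u)\big],\qquad v^\kappa_t(s,\alpha):=\max_aq^\kappa_t(s,\alpha,a).\tag{2}$$
For $\kappa=0$, we set $v^0_t:=v^\star_t$.

**Lemma 2.1.** *Fix $\kappa\in(0,1]$, $t$, $s$, and $a$. Then $q_t^{\kappa,J}(s,\lfloor J\alpha\rfloor,a)\le q^\kappa_t(s,\alpha,a)$, and both sides are nondecreasing in $\alpha$. As $J\to\infty$, their difference vanishes uniformly on $[\alpha_1,1)$ for every $\alpha_1>0$.*

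**Gain and variance.** We assume throughout that the MDP is communicating and aperiodic in the following sense.

**Assumption 2.2.** There is $n_0\ge1$ such that, for all $s,s'$, some sequence of $n_0$ actions leads from $s$ to $s'$ with positive probability.

The optimal gain $g$ is then constant, and some $h$ solves $g+h(s)=\max_a\{r(s,a)+\mathbb Eh(\tilde s')\}$. Moreover, $g$ is the maximum of $\sum\mu r$ over stationary state-action distributions $\mu$ (Puterman, 1994, Chs. 8–9). For a pair $(s,a)$, let
$$\tilde d:=r(s,a)+h(\tilde s')-h(s)-g,\qquad\Delta(s,a):=-\mathbb E\tilde d\ge0,\qquad V(s,a):=\mathbb E\tilde d^{\,2}.$$
Every state has an action with $\Delta=0$, and $\mu$ is gain-optimal exactly when $\sum\mu\Delta=0$. Let $\underline\sigma^2$ and $\bar\sigma^2$ be the minimum and maximum of $\sum\mu V$ over gain-optimal $\mu$. These are the extreme asymptotic variances available without loss of gain.

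## 3 A Reaction–Diffusion Limit

In this section, we view (2) as a recursion on the law of $v_t^\kappa(s,\tilde u)$ and find its scaling limit. The proofs are in Appendix B.

### 3.1 The Effect of One Backup

Let $\tilde x$ be integrable with CDF $H$, and let $\Lambda H$ be the CDF of $\hat{\mathfrak q}^\kappa_{\tilde u}[\tilde x]$. For ordinary quantiles, this map is the identity. The next lemma describes it for soft quantiles.

**Lemma 3.1.** *We have $\mathcal RH(x-\kappa)\le\Lambda H(x)\le\mathcal RH(x+\kappa)$, where*
$$\mathcal RH:=\frac{H+\kappa P_H}{1+\kappa(P_H+C_H)}=H+\frac{\kappa N[H]}{1+\kappa(P_H+C_H)} .$$

This formula suggests the relevant scales. On a law of width $L$, the loss changes the CDF by about $\kappa L$ per step, while the reward noise changes it by about $L^{-2}$. The two effects balance at width $\kappa^{-1/3}$, which takes $\kappa^{-2/3}$ steps to reach.

### 3.2 The Limit Equation

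Let $G(z):=\frac12\min\{\underline\sigma^2z,\bar\sigma^2z\}$. For $\lambda\ge0$, consider the equation
$$\partial_\tau F=G(\partial_x^2F)+\lambda N[F]\tag{3}$$
for CDFs $F(\tau,\cdot)$, in the viscosity sense defined in Appendix B.3.

**Theorem 3.2.** *Equation (3) has a unique solution $F_\lambda$ starting from the point mass at zero. If $T\to\infty$ and $\kappa T^{3/2}\to\lambda\in[0,\infty)$, then for every $s$ the law of*
$$\big(v_T^\kappa(s,\tilde u)-gT\big)/\sqrt T$$
*converges in $W_1$ to $F_\lambda(1,\cdot)$.*

When $\underline\sigma=\bar\sigma=\sigma$, equation (3) integrates to
$$\partial_\tau P=\tfrac{\sigma^2}2\partial_x^2P-\lambda PC,\qquad\partial_\tau C=\tfrac{\sigma^2}2\partial_x^2C-\lambda PC.\tag{4}$$
The put and the call thus evolve like two diffusing chemical species that annihilate on contact.

The true VaR corresponds to $\lambda=0$, and every $\lambda>0$ gives a different law. This yields the exact condition for consistency.

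**Theorem 3.3.** *Suppose $\bar\sigma>0$, and let $\kappa=\kappa_T\to0$. For every $s$,*
$$\int_0^1\big|v_T^\kappa(s,\alpha)-v_T^\star(s,\alpha)\big|\,d\alpha=o(\sqrt T)\quad\Longleftrightarrow\quad\kappa=o(T^{-3/2}).$$

The scale $\sqrt T$ is the one on which the optimal values of different risk levels differ.

For comparison, the Huber quantile loss (Dabney et al., 2018) omits the term $\kappa(y-\kappa)$ from $\psi$. Its minimizers lie within $\kappa$ of a quantile, so by induction its values lie within $\kappa T$ of $v_T^\star$ at almost every level. It is therefore consistent for $T\ll\kappa^{-2}$. The added curvature shortens this range to $T\ll\kappa^{-2/3}$.

## 4 Long-Horizon Values and Policies

We now let the horizon exceed $\kappa^{-2/3}$ by an arbitrary factor. Section 4.1 describes the values, and Section 4.2 the policy that they induce. The proofs are in Appendix C.

### 4.1 The Cube-Root Law

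Let $\bar v_t:=\int_0^1v^\kappa_t(s_0,\alpha)\,d\alpha$.

**Theorem 4.1.** *There is a number $c\ge0$, depending only on $\underline\sigma$ and $\bar\sigma$, with the following property. For each $\eta>0$ there are $\kappa_0,K>0$ such that, for all $\kappa\in(0,\kappa_0]$, $0\le t\le T$, $s\in\mathcal S$, and $\alpha\in(0,1)$,*
$$\big|v_T^\kappa(s,\alpha)-\bar v_T\big|\le K\kappa^{-1/3}\log\frac1{\alpha(1-\alpha)},\tag{5}$$
$$\big|\bar v_T-\bar v_t-(g+c\kappa^{1/3})(T-t)\big|\le\eta\kappa^{1/3}(T-t)+K\kappa^{-1/3}.\tag{6}$$
*Moreover, $c>0$ if and only if $\underline\sigma<\bar\sigma$.*

By Theorem 3.2, $v^\star_T(s,\alpha)=gT+O(\sqrt T)$. Hence, when $\underline\sigma<\bar\sigma$, the fixed point exceeds the optimal VaR by an amount linear in $T$, at every risk level. Exact ties in gain are not needed for this. Perturbing the rewards by $\delta$ changes $v_T^\kappa$ and $v_T^\star$ by at most $\delta T$, so the linear overestimation persists for $\delta\le c\kappa^{1/3}/4$.

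The drift has a simple source. High risk levels choose high variance and move up, while low risk levels choose low variance and move down by less. The loss then pulls the levels back together around a higher center, and the cycle repeats.

When all gain-optimal policies have the same variance, the centered values approach a shape that does not depend on the MDP.

**Theorem 4.2.** *Suppose $\underline\sigma=\bar\sigma=\sigma>0$. If $\kappa\to0$ and $\kappa T^{3/2}\to\infty$, then the law of*
$$(2\kappa/\sigma^2)^{1/3}\big(v_T^\kappa(s,\tilde u)-\bar v_T\big)$$
*converges in $W_1$ to the law with CDF $\Pi'$. Here $\Pi$ is the unique solution of $\Pi''=\Pi\cdot(\Pi-x)$ for which $\Pi(x)-\max\{x,0\}$ is nonnegative and bounded.*

This limit has a density, so the order $\kappa^{-1/3}$ in (5) cannot be improved.

### 4.2 The Executed Policy

The execution rule of Hau et al. (2024, Alg. 1) starts from $j_0=\lfloor J\alpha_0\rfloor$. At step $k$, it plays an action $a_k$ attaining
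$$x_k:=\max_aq^{\kappa,J}_{T-k}(s_k,j_k,a).$$
It then takes $j_{k+1}$ to be the least $j$ with $\max_aq_{T-k-1}^{\kappa,J}(s_{k+1},j,a)\ge x_k-r(s_k,a_k)$, or $J-1$ if there is none. Thus $x_k$ is the part of the promised return that remains to be earned.

We analyze this rule in *lottery MDPs*. In these, $\mathcal S\subset\mathbb R$, $r(s,a)=s$, and $p(s,a,\cdot)=\nu_a$ does not depend on $s$. Each state lies in the support of some lottery $\nu_a$.

**Theorem 4.3.** *Consider a lottery MDP in which two lotteries of maximal mean have different variances, and exactly one lottery $a^\dagger$ can pay $\max\mathcal S$. For every sufficiently small $\kappa>0$ and every $\alpha_0\in(0,1)$, there is $K$ with the following property. For every $T$ and all $J\ge J_0(T)$, the expected number of steps with $a_k\ne a^\dagger$ is at most $K$. In particular, the executed policy's return has VaR*
$$T\sum_s s\,\nu_{a^\dagger}(s)+O(\sqrt T).$$

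**Example 4.4.** Let $\mathcal S=\{-1,0,1,2\}$ and $s_0=0$. The action *hold* pays $0$. The action *coin* pays $\pm1$ with equal probabilities. The action *ticket* pays $2$ with probability $0.01$ and $-1$ otherwise. Then $g=0$, $\underline\sigma=0$, and $\bar\sigma=1$.

Holding guarantees a return of zero. For small fixed $\kappa$, long horizons, and fine grids, the fixed point promises about $c\kappa^{1/3}T$. The executed policy obtains $-0.97\,T+O(\sqrt T)$, however cautious the level $\alpha_0$. The loss per step does not decrease with $\kappa$.

## 5 Related Work and Discussion

The closest work is Hau et al. (2024), which introduces the recursion, the loss, and the execution rule. Our results contradict none of its theorems, since its lower bound is proved for the unsmoothed loss. Its experiments use discount factor $0.9$ and $\kappa\le10^{-4}$, so their effective horizon is well below $\kappa^{-2/3}$. Luo and Delage (2026) adopt the same loss in an actor-critic method and identify their fixed point with the optimal VaR at $\kappa=0$.

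Other losses are known to shrink learned return distributions. Rowland et al. (2019) show this for expectiles treated as samples. Jullien et al. (2025) observe it for the Huber loss, and Zhang et al. (2026) propose a regularizer against it. To our knowledge, no earlier work gives a limit equation, a sharp critical horizon, or a drift rate for the soft-quantile recursion. The overestimation found here also differs from the maximization bias of Q-learning (van Hasselt, 2010), because it occurs with exact expectations.

For $\lambda=0$, equation (3) is a form of Peng's $G$-heat equation. Peng et al. (2018) apply that equation to VaR, and Chen et al. (2023) prove a related central limit theorem for bandits. Our contribution concerns $\lambda>0$. System (4) and its stationary front are classical in combustion and reaction kinetics (Liñán, 1974; Gálfi and Rácz, 1988; Ben-Naim and Redner, 1992).

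Several tools are borrowed. Formula (7) below is the representation of M-quantiles due to Jones (1994). The convergence proof combines the method of Barles and Souganidis (1991) with the perturbed test functions of Evans (1989). It treats vanishing gradients in the spirit of Barles and Georgelin (1995).

Our analysis is limited to undiscounted problems and refines the grid before the horizon grows. We give no bound on $J_0(T)$, and the constant in Theorem 4.3 may be very large when $\kappa$ is small. A joint limit in $\kappa$, $J$, and the discount factor remains open, as does a closed form for $c$.

## A Proofs of Section 2

**Proof of Lemma 2.1.** The function (1) is continuous and strictly decreasing in $x$, and nondecreasing in $\alpha$ and $\tilde x$. Its root is therefore monotone in both. The root is also jointly continuous under convergence of $\alpha$ in $(0,1)$ and bounded almost sure convergence of $\tilde x$. It lies between the essential infimum and supremum of $\tilde x$.

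Induction on $t$ now shows that all values lie in $[t\underline R,t\bar R]$. It also gives monotonicity, the stated inequality, and pointwise convergence. Monotone functions that converge to a continuous limit do so uniformly on compact sets. Near $\alpha=1$, uniformity follows from the inequality, monotonicity, and boundedness of the limit. ∎

## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

Let $I^+(x):=\mathbb E\psi(\tilde x-x)$, $I^-(x):=\mathbb E\psi(x-\tilde x)$, and $Z:=I^++I^-$. By (1), $\hat{\mathfrak q}_\alpha^\kappa[\tilde x]>x$ exactly when $I^+(x)>(1-\alpha)Z(x)$. Hence, with $0/0:=0$,
$$1-\Lambda H=I^+/Z.\tag{7}$$
The inequalities $\mathbf 1_{y\ge\kappa}+\kappa(y-\kappa)_+\le\psi(y)\le\mathbf 1_{y>0}+\kappa y_+$ give
$$(H+\kappa P_H)(x-\kappa)\le I^-(x)\le(H+\kappa P_H)(x+\kappa),$$
$$(\bar H+\kappa C_H)(x+\kappa)\le I^+(x)\le(\bar H+\kappa C_H)(x-\kappa).$$
The claim follows because $I^-/Z$ increases in $I^-$ and decreases in $I^+$. If $Z(x)=0$, then $\tilde x=x$ almost surely and the claim is immediate. ∎

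### B.2 Tail Bounds

Let $D$ bound $|\tilde d|$. For a family $\mathbf F=(F^s)_{s\in\mathcal S}$ of CDFs, define the *mixtures* $H^{s,a}$ and the operator $\mathcal T$ by
$$H^{s,a}(x):=\mathbb E\,F^{\tilde s'}(x-\tilde d),\qquad(\mathcal T\mathbf F)^s:=\min_a\Lambda H^{s,a}.$$
Let $F_t^s$ be the CDF of $v_t^\kappa(s,\tilde u)-gt-h(s)$. The CDF of a maximum of nondecreasing functions of $\tilde u$ is the minimum of their CDFs. Therefore $\mathbf F_{t+1}=\mathcal T\mathbf F_t$. This also holds for $\kappa=0$, with $\Lambda$ and $\mathcal R$ equal to the identity.

We say that $F$ has *window* $[\zeta,\xi]$ at *rate* $\theta$ if
$$F(x)\le e^{\theta(x-\zeta)}\quad\text{and}\quad\bar F(x)\le e^{-\theta(x-\xi)}\qquad\text{for all }x.$$
Its mean then lies within $1/\theta$ of the window. A family has a window if all its members do.

**Lemma B.1.** *Let $\mathbf F$ have window $[\zeta,\xi]$ at rate $\theta$, and let $\beta:=\theta D^2/2+\kappa/\theta^2+\kappa$. Then $\mathcal T\mathbf F$ has window $[\zeta-\beta,\xi+\beta]$ at rate $\theta$.*

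*Further, let $y\ge0$ and $b:=\theta^{-1}\log(1+\kappa y)$. The new upper end can be lowered by $b$ if $P_H(\xi-b)\ge y$ for every mixture $H$. The new lower end can be raised by $b$ if $C_H(\zeta+b)\ge y$ for every mixture $H$.*

*Proof.* Since $\mathbb E\tilde d\le0$, Hoeffding's lemma gives $\bar H(x)\le e^{-\theta(x-\xi)+\theta^2D^2/2}$ for every mixture. Integration bounds $C_H(x)$ by $1/\theta$ times the same quantity. By Lemma 3.1,
$$1-\Lambda H(x)\le\frac{(\bar H+\kappa C_H)(x-\kappa)}{1+\kappa P_H(x-\kappa)}\le\frac{e^{-\theta(x-\xi-\beta)}}{1+\kappa P_H(x-\kappa)} .$$
This proves the first upper bound. The improved bound is trivial for $x\le\xi+\beta-b$. For larger $x$, the denominator is at least $1+\kappa y=e^{\theta b}$.

For the lower end, choose an action with $\mathbb E\tilde d=0$ and use the reflected argument. ∎

### B.3 Solutions and Stability

A *profile* is a function $F\colon[0,\infty)\times\mathbb R\to[0,1]$ that is nondecreasing in $x$ and has a fixed window at rate one on each bounded time interval.

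An upper semicontinuous profile $F$ is a *subsolution* if
$$\varphi_\tau\le G(\varphi_{xx})+\lambda N[F]$$
at every local maximum of $F-\varphi$ with $\tau>0$ and $\varphi$ smooth. A *supersolution* is a lower semicontinuous profile satisfying the reverse inequality at local minima.

A family of CDFs $F(\tau,\cdot)$ is a *solution* if $F^-\le F\le F^+$ for a supersolution $F^-$ and a subsolution $F^+$ that agree for almost every $x$ at each $\tau\ge0$.

For an upper semicontinuous profile, Fatou's lemma shows that $P_F$ and $-C_F$ are upper semicontinuous. Hence $\limsup N[F](z_k)\le N[F](z)$ whenever $z_k\to z$ and $F(z_k)\to F(z)$. The reverse statements hold for lower semicontinuous profiles. In particular, $P_F$ and $C_F$ are continuous when $F$ is a solution.

Let $w(x):=1/\cosh(x/2)$. Then $e^{-|x|/2}\le w\le2e^{-|x|/2}$ and $|w''|\le w/4$.

**Lemma B.2.** *Let $F^+$ be a subsolution. Let $F^-$ be a supersolution with window $[-\ell,\ell]$ at rate one for $\tau\le2$. If $F^+-F^-\le\eta w$ at $\tau=0$, where $\eta\ge0$, then $F^+-F^-\le e^K\eta w$ for $\tau\le1$. The constant $K$ depends only on $\ell$, $\lambda$, and $\bar\sigma$.*

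*Proof.* Put $K':=\bar\sigma^2/8+\lambda(8e^\ell+4)$ and $\omega(\tau):=2e^{K'\tau}/(2-\tau)$. Suppose that the supremum $M$ of $(F^+-F^-)/(\omega w)$ over $[0,2)\times\mathbb R$ exceeds $\eta$. By the tail bounds, it is attained at a point $(\tau_0,x_0)$ with $0<\tau_0<2$. Write $\phi:=M\omega w$.

At this point $F^+>F^-$, and therefore
$$N[F^+]-N[F^-]\le M\omega\Big((1-F^-)\int_{-\infty}^{x_0}w+F^-\int_{x_0}^\infty w\Big)\le(8e^\ell+4)\,\phi .$$

Now maximize, near $(\tau_0,x_0,x_0)$,
$$F^+(\tau,x)-F^-(\tau,y)-\phi(\tau,x)-(\tau-\tau_0)^2-(x-x_0)^4-k(x-y)^2.$$
As $k\to\infty$, the maximizers converge to that point, and the values of $F^\pm$ converge as well.

The parabolic theorem on sums (Crandall et al., 1992, Thm. 8.3) provides limiting jets of $F^+$ from above and of $F^-$ from below at the maximizers. Their time derivatives differ by $\phi_\tau+o(1)$. Their second space derivatives $X,Y$ satisfy $X-Y\le\phi_{xx}+o(1)$. The theorem's boundedness hypothesis follows from the sub- and supersolution inequalities.

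Subtract these two inequalities and let $k\to\infty$. At $(\tau_0,x_0)$, we obtain
$$\phi_\tau\le\tfrac{\bar\sigma^2}2|\phi_{xx}|+\lambda\big(N[F^+]-N[F^-]\big)\le K'\phi.$$
This contradicts $\omega'>K'\omega$. ∎

Iterating the case $\eta=0$ gives a comparison principle. Applying it to $F^+(\tau,x-\delta)$ and letting $\delta\downarrow0$ shows that *a solution is determined by its initial CDF*.

**Lemma B.3.** *For $\sigma\in\{\underline\sigma,\bar\sigma\}$, every solution satisfies $\partial_\tau F\le\frac{\sigma^2}2\partial_x^2F+\lambda N[F]$ in distributions. If $\underline\sigma=\bar\sigma$, then (4) holds and the mean of $F$ is constant.*

*Proof.* We have $G(z)\le\sigma^2z/2$ and $N[F]=P-(P+C)F$, with $P,C$ continuous and nonnegative. Consider the sup-convolution
$$F^\delta(z):=\sup_{z'}\big\{F^+(z')-|z-z'|^2/\delta\big\}.$$
It is semiconvex and decreases to $F^+$ as $\delta\downarrow0$. At almost every $z$ it is twice differentiable, and its jet is a jet of $F^+$ from above at a maximizer $z'$. This maximizer satisfies $|z'-z|\le\sqrt\delta$ and $F^+(z')\ge F^+(z)$. Hence, locally uniformly for $\tau>0$,
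$$F^\delta_\tau\le\tfrac{\sigma^2}2F^\delta_{xx}+\lambda N[F^+]+o(1)\quad\text{almost everywhere}.$$
The singular part of $\partial_x^2F^\delta$ is nonnegative, so the inequality also holds in distributions. Let $\delta\downarrow0$.

If $\underline\sigma=\bar\sigma$, inf-convolution of $F^-$ gives the reverse inequality. Integrating the resulting equation from $-\infty$ and from $+\infty$ gives (4). Subtracting its two equations shows that $P-C=x-m$ does not depend on time. ∎

### B.4 Proof of Theorem 3.2

The theorem is the case $\epsilon=T^{-1/2}$, $\mathbf F^\epsilon=\mathbf F_0$ of the next proposition.

**Proposition B.4.** *Let $\epsilon\to0$ and $\kappa/\epsilon^3\to\lambda<\infty$. Suppose the CDFs $F^{\epsilon,s}(\cdot/\epsilon)$ have a common window at rate one and converge weakly to a CDF $F_{\rm in}$ that does not depend on $s$. Then (3) has a solution $F$ starting from $F_{\rm in}$, and*
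$$(\mathcal T^n\mathbf F^\epsilon)^s(\cdot/\epsilon)\to F(\tau,\cdot)\quad\text{in }W_1\quad\text{whenever }n\epsilon^2\to\tau.$$

*Proof.* Put $u_\epsilon(n\epsilon^2,x,s):=(\mathcal T^n\mathbf F^\epsilon)^s(x/\epsilon)$. By Lemma B.1 with $\theta=\epsilon$, these functions have a common window at rate one on bounded time intervals. Let $F^+(\tau,x)$ and $F^-(\tau,x)$ be the upper and lower limits of $u_\epsilon(\tau',x',s)$ as $\epsilon\to0$ and $(\tau',x')\to(\tau,x)$, with $s$ arbitrary. They are respectively upper and lower semicontinuous profiles.

**Step 1: Initial values.** If $\tilde x,\tilde x'$ are independent with CDF $H$, then $|N[H]|\le\mathbb E|\tilde x-\tilde x'|$. For the mixtures at hand this is $O(1/\epsilon)$, so
$$H(x-\kappa)-K\epsilon^2\le\Lambda H(x)\le H(x+\kappa)+K\epsilon^2.\tag{8}$$
Unrolling the recursion places $(\mathcal T^n\mathbf F^\epsilon)^s(x)$ between the two numbers
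$$\min_\pi\mathbb E^{\pi,s}F^{\epsilon,\tilde s_n}\Big(x\pm n\kappa-\sum_{k<n}\tilde d_k\Big)\pm Kn\epsilon^2.$$
Under every policy, the sum is bounded above by a centered martingale of variance at most $nD^2$. It equals that martingale under a policy with $\Delta=0$. As $n\epsilon^2\to0$, Chebyshev's inequality gives
$$F_{\rm in}(x-)\le F^-(0,x)\le F^+(0,x)\le F_{\rm in}(x).$$

**Step 2: Correctors.** For $X\in\mathbb R$ and $M\ge1$, solve the average-cost equation
$$\varrho_M+\chi(s)=\min_a\big\{\tfrac12XV(s,a)+M\Delta(s,a)+\mathbb E\chi(\tilde s')\big\},\qquad\min\chi=0.\tag{9}$$
Then $\varrho_M=\min_\mu\sum\mu(\frac12XV+M\Delta)$. By compactness, $\varrho_M\to G(X)$ as $M\to\infty$.

Let $p_{\min}$ be the least positive transition probability. Iterating (9) along $n_0$ actions that can reach a minimizer of $\chi$ gives $\max\chi\le KM+(1-p_{\min}^{n_0})\max\chi$. Thus $\chi=O(M)$.

**Step 3: $F^+$ is a subsolution.** Let $F^+-\varphi$ have a local maximum at $(\tau,x)$ with $\tau>0$. We may assume that it is strict. Take $X=\varphi_{xx}(\tau,x)$ and $M=\epsilon^{-3/2}$ in (9), so that $\epsilon^2\chi\to0$.

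Choose $(\tau_\epsilon,x_\epsilon,s_\epsilon)$ to maximize $u_\epsilon-\varphi-\epsilon^2\chi$, up to $\epsilon^3$, over a small neighborhood and all states. Along a subsequence, $(\tau_\epsilon,x_\epsilon)\to(\tau,x)$ and $u:=u_\epsilon(\tau_\epsilon,x_\epsilon,s_\epsilon)\to F^+(\tau,x)$.

For an action $a$, let $H$ be the rescaled mixture at $s_\epsilon$ formed from time $\tau_\epsilon-\epsilon^2$, and put $y:=x_\epsilon+\epsilon\kappa$. Lemma 3.1 gives
$$u\le H(y)+\frac\kappa\epsilon\big((1-u)P_H(y)-uC_H(y)\big).\tag{10}$$
Maximality and Taylor's formula give
$$\frac{H(y)-u}{\epsilon^2}\le-\varphi_\tau+\frac{\varphi_x(\tau_\epsilon,x_\epsilon)}\epsilon\Delta+\tfrac12XV+\mathbb E\chi(\tilde s')-\chi(s_\epsilon)+o(1).\tag{11}$$
Choose the minimizing action in (9). Since $\varphi_x/\epsilon\le M$ for small $\epsilon$, the right side of (11) is at most $-\varphi_\tau+\varrho_M+o(1)$. Combining this with (10) and Fatou's lemma yields $\varphi_\tau\le G(X)+\lambda N[F^+]$.

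**Step 4: $F^-$ is a supersolution.** At a strict local minimum of $F^--\varphi$, use approximate minimizers, the point $y=x_\epsilon-\epsilon\kappa$, and the action attaining the minimum in $\mathcal T$. Then (10) and (11) are reversed. Monotonicity of $F^-$ forces $\varphi_x\ge0$, and it forces $X\le0$ when $\varphi_x=0$. This leaves three cases.

*Case 1: $\varphi_x>0$.* Take $M=\epsilon^{-1/2}$. Then $\varphi_x/\epsilon\ge M$ for small $\epsilon$. For every action, the right side of (11) is at least $-\varphi_\tau+\varrho_M+o(1)$, and we conclude as in Step 3.

*Case 2: $\varphi_x=X=0$.* Take $\chi=0$. Replacing $\tilde d$ by the larger, centered variable $\tilde d+\Delta$ can only decrease $H(y)$. The first-order term then disappears from the expansion, which gives $\varphi_\tau\ge\lambda N[F^-]$.

*Case 3: $\varphi_x=0$ and $X<0$.* Fix $X'<X$. For $\eta\ge0$, define $f_\eta$ by $f_\eta(0)=f_\eta'(0)=0$ and $f_\eta''(z)=z^2/(z^2+\eta)$, so that $f_0(z)=z^2/2$. Put
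$$\varphi^\eta(\tau',x'):=\varphi_\tau(\tau,x)(\tau'-\tau)-K(\tau'-\tau)^2+X'f_\eta(x'-x).$$
For large $K$, the function $F^--\varphi^0$ has a strict local minimum at $(\tau,x)$. As $\eta\downarrow0$, the functions $F^--\varphi^\eta$ therefore have local minima that converge to $(\tau,x)$, along with the values of $F^-$.

For $\eta>0$, $\varphi^\eta_x=0$ implies $\varphi^\eta_{xx}=0$. Hence Case 1 or Case 2 applies at these minima. Since $\varphi^\eta_{xx}\ge X'$, the limit gives $\varphi_\tau\ge G(X')+\lambda N[F^-]$. Now let $X'\uparrow X$.

**Step 5: Conclusion.** By Step 1 and comparison, $F^+(\tau,x-\delta)\le F^-(\tau,x)$ for every $\delta>0$. Since $F^-\le F^+$, the two agree for almost every $x$. This gives a solution and weak convergence. The uniform exponential tails give convergence in $W_1$. ∎

### B.5 Proof of Theorem 3.3

Both value functions are nondecreasing in $\alpha$, so the integral is the $W_1$ distance between their laws. Sufficiency follows from Theorem 3.2.

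For necessity, pass to a subsequence with $\kappa T^{3/2}\to\lambda\in(0,\infty]$. Let $\Phi$ be the standard normal CDF. The function $\Phi(x/(\bar\sigma\sqrt\tau))$ is a supersolution of (3) without the reaction term. By comparison,
$$1-F_0(1,x)\ge1-\Phi(x/\bar\sigma).\tag{12}$$
In particular, $F_0(1,\cdot)$ is not a point mass.

*Case 1: $\lambda=\infty$.* Lemma C.1 below uses only Lemmas 3.1 and B.1. It places the law of $v_T^\kappa(s,\tilde u)$ within $O(\kappa^{-1/3})=o(\sqrt T)$ of a point mass. The distance is therefore not $o(\sqrt T)$.

*Case 2: $\lambda<\infty$.* We show that $F_\lambda(1,\cdot)$ violates (12). Let $m(\tau)$ be the mean of $F_\lambda(\tau,\cdot)$, and put $K:=\lambda(1+\max_{\tau\le2}|m(\tau)|)$. For $\theta\ge1$, define
$$\phi(\tau,x):=e^{k(\tau)-(\theta+\lambda\tau)x},\qquad k(0)=0,\qquad k'=\tfrac{\bar\sigma^2}2(\theta+\lambda\tau)^2+K+\tfrac1{2-\tau}.$$
By Lemma B.1, $F_\lambda$ has a window at every rate for $\tau\le2$. Hence, if the supremum $M$ of $(1-F^-_\lambda)/\phi$ exceeds one, it is attained at a point with $0<\tau<2$.

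At that point, $C\le M\phi$ and $P\ge x-m$. The supersolution inequality for the test function $1-M\phi$ gives
$$k'-\lambda x\le\tfrac{\bar\sigma^2}2(\theta+\lambda\tau)^2-\lambda(x-m)+\lambda,$$
which contradicts the definition of $k'$. Thus $1-F_\lambda\le\phi$. For large $x$, choose $\theta=x/\bar\sigma^2-\lambda/2$ to obtain
$$1-F_\lambda(1,x)\le\exp\big(-x^2/(2\bar\sigma^2)-\lambda x/2+O(1)\big).$$
This is eventually smaller than $1-\Phi(x/\bar\sigma)$. Hence $F_\lambda(1,\cdot)\ne F_0(1,\cdot)$, and Theorem 3.2 completes the proof. ∎

## C Proofs of Section 4

Throughout this appendix, $\epsilon:=\kappa^{1/3}$ and $\lambda=1$.

### C.1 The Width Is Bounded

**Lemma C.1.** *For every $\Theta\ge1$ there is $L$ such that, for all sufficiently small $\kappa$ and all $t$, the family $\mathbf F_t$ has a window of length $L/\epsilon$ at rate $\theta=\Theta\epsilon$.*

*Proof.* In Lemma B.1, $\beta\le K_0\epsilon$ with $K_0:=\Theta D^2/2+2$. Set
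$$n:=n_0+1,\qquad b:=2nK_0\epsilon,\qquad\delta:=\tfrac12(p_{\min}/2)^{n_0},\qquad\ell:=16nK_0\Theta/\delta.$$
For small $\kappa$, the number $y=(e^{\theta b}-1)/\kappa$ is at most $\delta\ell/(4\epsilon)$.

Suppose $\mathbf F$ has a window $[\zeta,\xi]$ of length $\ell/\epsilon$ and midpoint $z$. We show that one of the next $n$ steps allows an improvement by $b$ in Lemma B.1.

*Case 1: $F^s(z)\ge1/2$ for all $s$.* Every mixture satisfies $H(z+D)\ge1/2$. Thus
$$P_H(\xi-b)\ge\tfrac12\big(\ell/(2\epsilon)-b-D\big)\ge y,$$
and the upper end improves in the first step.

*Case 2: $\bar F^{s^*}(z)>1/2$ for some $s^*$.* All mixtures in the next $n$ steps have window $[\zeta-D-1,\xi+D+1]$. On $[\zeta,\xi]$, they therefore satisfy $\kappa(P_H+C_H)=O(\epsilon^2)\le1$. For $x$ in this interval, Lemma 3.1 gives $1-\Lambda H(x-\kappa)\ge\bar H(x)/2$.

Apply this inequality along a path of $n_0$ transitions from $s$ to $s^*$. For every $s$, it yields
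$$1-(\mathcal T^{n_0}\mathbf F)^s\big(z-n_0(D+1)\big)\ge\delta.$$
Every mixture in step $n$ then satisfies
$$C_H(\zeta+b)\ge\delta\big(\ell/(2\epsilon)-b-n(D+1)\big)\ge y.$$
The current lower end is at most $\zeta$, so it improves in that step.

In both cases, $\mathcal T^n\mathbf F$ has a window of length $\ell/\epsilon+2n\beta-b\le\ell/\epsilon$. Windows can always be enlarged, and $\mathbf F_0$ has one of length $\ell/\epsilon$. Induction, with Lemma B.1 for the intermediate times, proves the claim with $L=\ell+1$. ∎

### C.2 Limit Trajectories

Let $m_t$ be the mean of $F_t^{s_0}$, so that $\bar v_t=gt+h(s_0)+m_t$. The next lemma restarts the scaling limit at an arbitrary time.

**Lemma C.2.** *Let $\kappa\to0$, and let $t=t(\kappa)$ be arbitrary. Along a subsequence, there is a solution $F$ of (3) such that*
$$F^s_{t+n}(m_t+\cdot/\epsilon)\to F(\tau,\cdot)\quad\text{in }W_1$$
*for every $s$, whenever $n\epsilon^2\to\tau$.*

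*Proof.* By Lemma C.1 and Proposition B.4, it suffices to find a subsequential limit at $n=0$ that does not depend on $s$. If $t$ is bounded along a subsequence, the limit is the point mass at zero.

Otherwise, $t\to\infty$. By Lemmas B.1 and C.1, the laws $F^s_{t-k}(m_t+\cdot/\epsilon)$ are tight for each fixed $k$. A diagonal argument gives limits $\Gamma_k^s$ for all $k$ and $s$. By (8), for $x$ outside a countable set,
$$\Gamma_k^s(x)=\min_a\sum_{s'}p(s,a,s')\,\Gamma^{s'}_{k+1}(x).$$
By Assumption 2.2, every $n_0$ applications of this recursion shrink the oscillation over $s$ by the factor $1-p_{\min}^{n_0}$. The oscillation is at most one for every $k$, so it vanishes at $k=0$. ∎

Let $\mathcal K$ be the set of solutions obtained in this way, and let $m_F(\tau)$ be the mean of $F(\tau,\cdot)$. The construction and Lemmas B.1 and C.1 give three properties.

- **(K1)** The set $\mathcal K$ contains the solution starting from the point mass at zero. Every $F\in\mathcal K$ has $m_F(0)=0$.
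- **(K2)** If $F\in\mathcal K$ and $\tau\ge0$, then $F(\tau+\cdot,\,m_F(\tau)+\cdot)\in\mathcal K$.
- **(K3)** For each $\Theta\ge1$ there is $L_\Theta$ such that, for $F\in\mathcal K$ and $\tau\le\tau'\le\tau+2$, the CDF $F(\tau',\cdot)$ has window $[m_F(\tau)-L_\Theta,\,m_F(\tau)+L_\Theta]$ at rate $\Theta$.

### C.3 Proof of Theorem 4.1

Inequality (5) follows from Lemma C.1 with $\Theta=1$. Indeed, every $\alpha$-quantile lies within $\epsilon^{-1}\log\frac1{\alpha(1-\alpha)}$ of the window, and the mean lies within $\epsilon^{-1}$ of it.

**Step 1: All limit trajectories have the same speed.** Let $F,\hat F\in\mathcal K$, $\Theta\ge1$, and $z>0$. By (K3),
$$\hat F(0,x-2z)-F(0,x)\le e^{\Theta(L_\Theta-z)-\Theta|x-z|}\le e^{\Theta(L_\Theta-z/2)}\,w(x).$$
Apply Lemma B.2 on successive unit intervals, recentering $w$ at $m_F$ each time. Since $|m_F(\tau+1)-m_F(\tau)|\le L_1+1$, each recentering costs a bounded factor. Thus, for almost every $x$,
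$$\hat F(\tau,x-2z)-F(\tau,x)\le e^{\Theta(L_\Theta-z/2)+K(\tau+1)},$$
where $K$ *does not depend on* $\Theta$. Right-continuity extends this to all $x$.

Choose $z=2L_\Theta+2(K(\tau+1)+2)/\Theta$, so that the right side is $e^{-2}$. At $x=m_{\hat F}(\tau)+L_1+1+2z$, we obtain
$$F(\tau,x)\ge1-e^{-1}-e^{-2}>e^{-1}.$$
By (K3), this forces $x>m_F(\tau)-L_1-1$. Consequently, for a constant $K_\Theta$,
$$m_F(\tau)-m_{\hat F}(\tau)\le4K\tau/\Theta+K_\Theta.\tag{13}$$

By (K2), the locally bounded functions $\sup_{\mathcal K}m_F(\tau)$ and $\inf_{\mathcal K}m_F(\tau)$ are subadditive and superadditive, respectively. Each therefore has an asymptotic slope. Since $\Theta$ is arbitrary in (13), the slopes have a common value $c$. Hence $m_F(\tau)/\tau\to c$ uniformly over $\mathcal K$. By (K1), $c$ depends only on $\underline\sigma$ and $\bar\sigma$.

**Step 2: Proof of (6).** Fix $\tau$ such that $|m_F(\tau)-c\tau|\le\eta\tau/2$ on $\mathcal K$, and put $n:=\lceil\tau/\epsilon^2\rceil$. For all small $\kappa$ and all $t$,
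$$|m_{t+n}-m_t-c\epsilon n|\le\eta\epsilon n.$$
Otherwise, Lemma C.2 applied to a sequence of violations would contradict the choice of $\tau$. Sum this inequality over blocks of $n$ steps. By Lemmas B.1 and C.1, the final incomplete block contributes $O(1/\epsilon)$. This proves (6).

**Step 3: The sign of $c$.** If $\underline\sigma=\bar\sigma$, Lemma B.3 gives $c=0$.

Otherwise, fix $F\in\mathcal K$ and $\tau$. Choose a smooth nonincreasing function $f$ that falls from $1$ to $0$ on a bounded interval and satisfies $|f'(x)|\ge1/(2L_1+4)$ for $|x-m_F(\tau)|\le L_1+1$.

In Lemma B.3, test the $\underline\sigma$-inequality against $f$ and the $\bar\sigma$-inequality against $1-f$. The exponential tails justify these test functions. Add the results and integrate over $[\tau,\tau+1]$. The reaction term drops out because $\int N[F]\,dx=0$, and we obtain
$$m_F(\tau+1)-m_F(\tau)\ge\frac{\bar\sigma^2-\underline\sigma^2}2\int_\tau^{\tau+1}\!\!\int|f'(x)|\,F(\tau',dx)\,d\tau'\ge\frac{\bar\sigma^2-\underline\sigma^2}2\cdot\frac{1-2/e}{2L_1+4}.$$
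The last inequality uses (K3). The bound is positive and independent of $\tau$, so $c>0$. ∎

### C.4 Proof of Theorem 4.2

By Lemma B.3, every $F\in\mathcal K$ has mean zero at all times and satisfies (4). The source $PC$ is continuous and locally Lipschitz in $x$, so (4) holds classically for $\tau>0$.

For $F,\hat F\in\mathcal K$, let $U:=P_F-P_{\hat F}=C_F-C_{\hat F}$. By (K3), $U$ is uniformly bounded. It satisfies
$$\partial_\tau U=\tfrac{\sigma^2}2\partial_x^2U-(P_F+C_{\hat F})\,U,\qquad P_F+C_{\hat F}\ge|x|.$$
For a Brownian motion $\tilde b$, the Feynman–Kac formula gives
$$|U(\tau,x)|\le K\,\mathbb E\exp\Big(-\int_0^\tau|x+\sigma\tilde b_{\tau'}|\,d\tau'\Big)\le Ke^{-\delta\tau}\tag{14}$$
for some $\delta>0$. The second inequality follows from the Markov property, since the expectation at $\tau=1$ is bounded away from one uniformly in $x$.

Taking $\hat F$ to be a time shift of $F$ shows that $P_F(\tau,\cdot)$ converges uniformly. By (14), its limit $P^*$ is the same for all $F\in\mathcal K$, and the rate is uniform over $\mathcal K$. The limit is a stationary solution, so
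$$\tfrac{\sigma^2}2(P^*)''=P^*\cdot(P^*-x).$$
Estimate (14) also applies to any two stationary solutions for which $P-\max\{x,0\}$ is nonnegative and bounded. This proves uniqueness. Rescaling gives $P^*(x)=\ell\,\Pi(x/\ell)$ with $\ell=(\sigma^2/2)^{1/3}$.

Finally, fix $\tau$ and apply Lemma C.2 with $t=T-\lceil\tau/\epsilon^2\rceil$. Every subsequential limit of $\epsilon(v_T^\kappa(s,\tilde u)-\bar v_T)$ has a put function within $Ke^{-\delta\tau}$ of $P^*$. Since $\tau$ is arbitrary, the two coincide. ∎

### C.5 Proof of Theorem 4.3

A lottery MDP satisfies Assumption 2.2 with $n_0=1$. We may take $h(s)=s$, and $g$ is the largest mean of a lottery. The hypothesis gives $\underline\sigma<\bar\sigma$ and $\bar s:=\max\mathcal S>g$. Fix $\kappa$ small enough for Theorem 4.1 to apply with $\eta=c/2$, and such that
$$g<g_1:=g+c\epsilon/2<g_2:=g+3c\epsilon/2<\bar s.$$
From now on, constants may depend on $\kappa$ and $\alpha_0$, but not on $t$, $T$, or $J$.

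For $t\ge1$, write $q_t^\kappa(s,\alpha,a)=s+Q_t(\alpha,a)$ and $\tilde y_t:=\max_aQ_t(\tilde u,a)$. Then $Q_1=0$ and
$$Q_{t+1}(\alpha,a)=\hat{\mathfrak q}^\kappa_\alpha[\tilde s_a+\tilde y_t],$$
with $\tilde s_a\sim\nu_a$ independent of $\tilde y_t$. Let $\mu_t:=\mathbb E\tilde y_t$. By Theorem 4.1, the variables $\tilde y_t-\mu_t$ have uniformly exponential tails, and
$$g_1(T-t)-K\le\mu_T-\mu_t\le g_2(T-t)+K.\tag{15}$$

Let $S_t^a(x):=\mathbb P[Q_t(\tilde u,a)>x]$. Then $S_t:=\max_aS_t^a$ is the survival function of $\tilde y_t$. By (7), $S_{t+1}^a=I_a/Z_a$, where
$$I_a(x)=\int_0^\infty\psi'(z)\,\mathbb E\,S_t(x+z-\tilde s_a)\,dz,\qquad Z_a(x)=\mathbb E\,\psi(|x-\tilde s_a-\tilde y_t|).$$
Let $2\delta$ be the gap between the two largest states, and write $y:=x-\mu_{t+1}$. For $z>0$, we have $\kappa z\le\psi(z)\le1+\kappa z$ and $\kappa\le\psi'(z)\le1/\kappa$. The tail bounds therefore provide $y_0$ such that, for $y\ge y_0$,
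$$\kappa y/2\le Z_a(x)\le2\kappa y,\qquad Z_a(x+\delta)-Z_a(x)\ge\kappa\delta/2.\tag{16}$$

**Step 1: The upper tail steepens.** Let $K_1>0$ bound $|s|+|\mu_{t+1}-\mu_t|$ for all $s$ and $t$. Enlarge $y_0$ so that $y_0\ge2K_1$, and put $\beta:=\min\{1,\delta/(8K_1)\}$. Define $\rho(y):=1$ for $y\le y_0$ and $\rho(y):=(y_0/y)^\beta$ otherwise. We claim that
$$S_t(x+\delta)\le\rho(x-\mu_t)\,S_t(x)\qquad\text{for all }t\ge1,\ x\in\mathbb R.\tag{17}$$

This holds for $t=1$. For the inductive step, only $y=x-\mu_{t+1}>y_0$ needs proof. The induction hypothesis gives $I_a(x+\delta)\le\rho(y-K_1)I_a(x)$. By (16), $Z_a(x+\delta)\ge(1+\frac\delta{4y})Z_a(x)$. Finally,
$$\frac{\rho(y-K_1)}{\rho(y)}\le\Big(1+\frac{2K_1}y\Big)^\beta\le1+\frac\delta{4y}.$$
Hence $S_{t+1}^a(x+\delta)\le\rho(y)S_{t+1}^a(x)$. Maximizing over $a$ proves (17).

**Step 2: High targets select $a^\dagger$.** Let $I(x):=\mathbb E\psi(\bar s+\tilde y_t-x)$. For $a\ne a^\dagger$, we have $\tilde s_a\le\bar s-2\delta$. By (17),
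$$I_a(x)\le I(x+2\delta)\le\rho(y-K_1)\,I(x+\delta)\le\frac{\rho(y-K_1)}{\nu_{a^\dagger}(\bar s)}\,I_{a^\dagger}(x+\delta).$$
Since $\rho(y)\to0$, (16) provides $y_1>0$ such that $S_{t+1}^a(x)\le S_{t+1}^{a^\dagger}(x+\delta)$ whenever $y\ge y_1$.

Recall from Appendix B.1 that $Q_t(\alpha,a)>x$ exactly when $S_t^a(x)>1-\alpha$. Thus $Q_t(\alpha,a)>\mu_t+y_1$ implies $Q_t(\alpha,a^\dagger)\ge Q_t(\alpha,a)+\delta$. It follows that $a^\dagger$ exceeds every other action by at least $\delta$ whenever $\max_aQ_t(\alpha,a)\ge\mu_t+y_1+\delta$. By (5), we may enlarge $y_1$ so that this condition also forces $\alpha\ge1/2$.

By Lemma 2.1, for large $J$ the grid values lie below $q_t^\kappa$, and they are less than $\delta$ from it for all $t\le T$ and $\alpha\ge1/2$. Applying the preceding paragraph at $\alpha=(j_k+\frac12)/J$ gives a constant $K_2$ such that
$$x_k\ge\mu_{T-k}+K_2\quad\Longrightarrow\quad a_k=a^\dagger.\tag{18}$$

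**Step 3: The target stays high.** By (1), the soft quantile of a bounded variable tends to its essential supremum as $\alpha\uparrow1$. By induction, $Q_t(\alpha,a^\dagger)\to(t-1)\bar s$. For large $J$, Lemma 2.1 therefore gives
$$\max_aq_t^{\kappa,J}(s,J-1,a)\ge t\bar s-K\qquad\text{for all }s\text{ and }t\le T.$$
Together with (5), it also gives $x_0\ge\mu_T-K$.

The execution rule ensures $x_{k+1}\ge\min\{x_k-s_k,\,(T-k-1)\bar s-K\}$. Since $s_k\le\bar s$, induction yields
$$x_k\ge\min\Big\{x_0-\sum_{i<k}s_i,\ (T-k)\bar s-K\Big\}.$$
By (15) and (18), there is a constant $K_3$ such that $a_k\ne a^\dagger$ implies
$$(\bar s-g_2)(T-k)\le K_3\qquad\text{or}\qquad\sum_{i<k}s_i\ge g_1k-K_3.$$
The first alternative holds for a bounded number of indices $k$. The rewards after the first are bounded and have conditional means at most $g<g_1$. By the Azuma–Hoeffding inequality, the probability of the second alternative decays geometrically in $k$. Summing over $k$ bounds the expected number of steps with $a_k\ne a^\dagger$.

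The return therefore differs from $T\sum_ss\,\nu_{a^\dagger}(s)$ by a martingale of variance $O(T)$ plus a term of bounded expected absolute value. Markov's inequality gives the claim about its VaR. ∎
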